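# A short proof of the Malyshev–Spieksma description of zero temperature Hopfield dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main results of Malyshev and Spieksma on asynchronous zero temperature Hopfield dynamics. The number of patterns is fixed and all block densities have positive limits. Every limiting path is acyclic and converges, uniformly exponentially fast, to a fixed point or a trap. The rescaled chain converges to any path that meets only regions of co-dimension at most one, provided that the initial point is non-singular or transversal. We also show that this proviso cannot be dropped. The main step is that the energy of the vertex towards which a path moves decreases at every change of region.

## 1 Introduction

When a Hopfield network stores a fixed number of patterns, its zero temperature dynamics has a finite-dimensional thermodynamic limit. The state space splits into cones, and inside each cone the motion is a straight line towards a vertex, called the quasi-attractor of the cone. The difficulties lie on the boundaries of the cones, where the velocity jumps.

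The cones go back to Procesi and Tirozzi [9]. Malyshev and Spieksma [6] analysed the boundaries and obtained a global picture with three parts: the Euler limit, acyclicity of paths, and convergence to fixed points or traps. These are Theorems 2.9, 2.10 and 2.12 of [6], and Theorem 2.15 there gives the overlap version. Here we prove all of them without using any lemma of [6].

In [6], a hypothetical cycle of regions is turned into eight families of inequalities. These are reduced to a matrix inequality, which is refuted by recursive elimination. Outgoing regions are then found by an induction resting on this argument, and the Euler limit at the boundaries is obtained by analogy with random walks in an orthant. We know of no other proof for this model.

Our proof evaluates the energy *at the quasi-attractor*. A one-line inequality shows that this quantity drops at each change of region, which gives acyclicity. Minimising the same quantity produces an outgoing region. The Euler limit needs one further sign inequality.

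The underlying ideas have precedents in game theory, where Hopfield updating appears as best response in a potential game (see [8]). Our monotonicity is an analogue of the improvement principle of Monderer and Sela [7] for fictitious play, which Berger [1] applied to potential games. The minimisation is Hopfield's single-flip argument [5], applied to whole blocks. Passing from a chain with discontinuous drift to a differential inclusion is a known method ([3], [10]), and uniqueness at a transversal crossing is classical [2]. We prove the little that we need of both. Exponential convergence of best-response dynamics is known for almost all initial points in regular finite potential games [11], and for quadratic potentials on polytopes that are strongly concave in each player's action [4]. Those results do not cover the present potential, which is strictly convex in each coordinate.

One statement of [6] needs a correction. Read literally, its Theorem 2.9 allows initial points on any singular region of co-dimension one. At such points the conclusion holds exactly when the point is transversal (Theorem 2.3 and Lemma 2.4). We therefore prove that theorem in every case in which it is true. Acyclicity and convergence are proved for all paths, with no restriction on co-dimension.

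## 2 Definitions and Main Results

### 2.1 Zero temperature dynamics

Fix $p$. Given patterns $\xi^1,\dots,\xi^p\in\{-1,1\}^N$, put $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$. The chain $\sigma^N(k)$ on $\{-1,1\}^N$ picks a uniformly random site $i$ at each step and gives it the sign of the local field $\sum_{j\ne i}J_{ij}\sigma_j$. If this field is zero, a fair coin decides.

### 2.2 Random walk representation and scaling

For $\alpha\in\mathcal A=\{-1,1\}^p$, let $S_\alpha(N)$ be the block of sites $i$ with $(\xi_i^1,\dots,\xi_i^p)=\alpha$, and let $s_\alpha(N)$ be its size. As in [6], the following is in force throughout.

**Assumption** For every $\alpha$ we have $s_\alpha(N)/N\to s_\alpha>0$.

Let $\rho^N_\alpha(k)$ be the number of $+1$ spins of $\sigma^N(k)$ in $S_\alpha(N)$, and put
$$X^N(t)=\rho^N([tN])/N .$$
The limiting state space is $Q=\prod_\alpha[0,s_\alpha]$. Its Euclidean diameter is at most $1$. For $x\in\mathbb R^{\mathcal A}$ define the overlap vector, the fields and the energy by
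$$m(x)=\sum_\alpha(2x_\alpha-s_\alpha)\,\alpha,\qquad h_\alpha(x)=(\alpha,m(x)),\qquad H(x)=-\tfrac12|m(x)|^2 .$$
Each $h_\alpha$ is affine and vanishes at the centre $s/2$ of $Q$, and $h_{-\alpha}=-h_\alpha$.

### 2.3 Limiting dynamics

#### 2.3.1 Singular regions and vector field

A *region* is a non-empty set of the form $\{x\in Q:\operatorname{sgn}h_\alpha(x)=F_\alpha\text{ for all }\alpha\}$. We identify it with its sign vector $F$. Write
$$Z(x)=\{\alpha:h_\alpha(x)=0\}.$$
The point $x$ and its region are *singular* if $Z(x)\neq\emptyset$. The co-dimension of the region is the rank of $Z(x)$, so it equals one exactly when $Z(x)$ is a pair $\{\alpha,-\alpha\}$.

For any $F\in\{-1,1\}^{\mathcal A}$, define the vertex $s^F$ of $Q$ by
$$s^F_\alpha=s_\alpha\ \text{ if }F_\alpha=1,\qquad s^F_\alpha=0\ \text{ if }F_\alpha=-1 .$$
If $F$ is a region, $s^F$ is its *quasi-attractor*.

Let $z$ be singular, and let $F$ be a non-singular region with $z\in\overline F$. Then $F$ is *outgoing* at $z$ if the numbers $F_\alpha h_\alpha(s^F)$, $\alpha\in Z(z)$, are non-negative and not all zero.

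The vector field $V$ equals $s^F-x$ at a point $x$ of a non-singular region $F$. At a singular point $z$ it takes all the values $s^F-z$ with $F$ outgoing. There is always such a value.

**Lemma 2.1** *For every singular point $z$ there is a non-singular region $F$ such that $F_\alpha h_\alpha(s^F)>0$ for all $\alpha\in Z(z)$, and $s^F+e^{-t}(z-s^F)\in F$ for all small $t>0$.*

#### 2.3.2 Paths

A *path* is a continuous map $\Gamma$ from $[0,\tau]$ or $[0,\infty)$ to $Q$ with two properties:

i) $\Gamma(t)$ is singular for at most countably many $t$;

ii) $\dot\Gamma=s^F-\Gamma$ while $\Gamma$ is in a non-singular region $F$.

A *stage* is a maximal time interval on which $\Gamma$ is non-singular. During a stage the path stays in one region. The regions that a path *meets* include the region of its initial point.

**Definition 2.1** A point $z$ with $Z(z)=\{\alpha,-\alpha\}$ is *transversal* if $F_\alpha h_\alpha(s^F)<0$ for some non-singular region $F$ with $z\in\overline F$.

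In words, the velocity on one side points strictly into the hyperplane $\{h_\alpha=0\}$.

The next lemma shows that the hypotheses of the Euler limit hold on an open dense set of initial points of full measure.

**Lemma 2.2** *Every $x\in Q$ outside a certain finite union of affine hyperplanes is non-singular, and the paths from such an $x$ meet only regions of co-dimension at most one.*

**Theorem 2.3** *Let $\Gamma$ be a path on $[0,\tau]$ that meets only regions of co-dimension at most one. Suppose that $x=\Gamma(0)$ is non-singular or transversal. Then $\Gamma$ is the only path from $x$ on $[0,\tau]$, and for any initial configurations with $X^N(0)\to x$,*
$$\sup_{t\le\tau}|X^N(t)-\Gamma(t)|\to0\quad\text{in probability.}$$

The condition on $x$ is necessary.

**Lemma 2.4** *Let $x$ lie in a region of co-dimension one and not be transversal. For all small $\tau>0$ there are two sequences of initial configurations with $X^N(0)\to x$ along which $X^N(\tau)$ has different deterministic limits.*

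**Theorem 2.5** *From every point of $Q$ there is a path defined on $[0,\infty)$. Every path has finitely many stages, and their successive regions $F_1,\dots,F_n$ satisfy*
$$H(s^{F_1})>H(s^{F_2})>\dots>H(s^{F_n}).$$
*In particular these regions are distinct, that is, every path is strongly acyclic.*

#### 2.3.3 Fixed points and traps

A *fixed point* is a point at which all values of $V$ are zero. A *trap* is a quasi-attractor $s^F$ that lies in $\overline F\setminus F$. Denote the two sets by $\mathcal P$ and $\mathcal T$. Traps are singular vertices of $Q$.

**Theorem 2.6**

i) *We have $\mathcal P=\{s^F: F\text{ a non-singular region},\ s^F\in F\}$, and this is exactly the set of local (including global) minima of $H$ on $Q$. In particular, fixed points are non-singular vertices and $\mathcal P\cap\mathcal T=\emptyset$.*

ii) *There is a finite $T_0$, depending only on $(s_\alpha)$, such that every path $\Gamma$ on $[0,\infty)$ has a limit $y\in\mathcal P\cup\mathcal T$, with*
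$$|\Gamma(t)-y|\le e^{T_0-t},\qquad t\ge0 .$$

Thus every path, and hence every Euler limit in Theorem 2.3, is within $\epsilon$ of $\mathcal P\cup\mathcal T$ after time $T_0+\log(1/\epsilon)$.

### 2.4 Dynamics for the overlap representation

Put $M=m(Q)$, and let $m^N(t)=N^{-1}\big((\xi^\mu,\sigma^N([tN]))\big)_{\mu\le p}$ be the overlap process. The regions and paths in $M$ are the images under $m$ of those in $Q$. The vector field at $m(x)$ takes the values $m(s^F)-m(x)$, for the same regions $F$ that define $V(x)$. The energy on $M$ is $-\frac12|\cdot|^2$.

**Theorem 2.7**

i) *If $\Gamma$ satisfies the hypotheses of Theorem 2.3 and $m^N(0)\to m(\Gamma(0))$, then $m^N\to m(\Gamma)$ uniformly on $[0,\tau]$, in probability.*

ii) *The set of fixed points in $M$ is $m(\mathcal P)$. These points are non-singular vertices of $M$, and they are exactly the local minima of the energy on $M$.*

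iii) *Every path in $M$ defined on $[0,\infty)$ converges to a point of $m(\mathcal P\cup\mathcal T)$, exponentially fast and uniformly over all paths.*

## 3 Examples

One family of networks shows the three kinds of region of co-dimension one. Take $p=4$ and $\iota=(1,1,1,1)$. Let $s_{\pm\iota}=a$, and let the other fourteen densities equal $c$, with $2a+14c=1$.

Put $G_\alpha=\alpha_1$, and obtain $F$ from $G$ by reversing the signs at $\pm\iota$. The regions $F$ and $G$ share a wall in $\{h_\iota=0\}$. This wall contains the points whose overlap is a positive multiple of $(3,-1,-1,-1)$. We have
$$m(s^G)=(16c,0,0,0)+2(a-c)\iota,\qquad m(s^F)=m(s^G)-4a\iota,$$
so that $h_\iota(s^F)=8(c-a)$ and $h_\iota(s^G)=8(c+a)$.

i) If $a<c$, the wall is transversal. Paths cross it from $F$ to $G$, and the energy of the quasi-attractor drops by $32ac$.

ii) If $a>c$, paths leave the wall on both sides. It is a separatrix.

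iii) If $a=c$, the point $s^F$ lies on the wall. It is the trap exhibited in [6]. Exactly one path starts there, and it runs inside $G$ towards the fixed point $s^G$. By Lemma 2.4, the limit of the chain nevertheless depends on the approximating sequence. So uniqueness of the path cannot replace transversality in Theorem 2.3.

## 4 Proofs

### 4.1 Two identities

Expanding the square in $H$ gives
$$H(y)-H(x)=-2\sum_\alpha h_\alpha(x)(y_\alpha-x_\alpha)-\tfrac12|m(y)-m(x)|^2. \tag{1}$$
In particular, if $e_\alpha$ is a coordinate vector,
$$H(x+\delta e_\alpha)-H(x)=-2\delta h_\alpha(x)-2p\delta^2. \tag{2}$$

Next let $u<t$ lie in the closure of a stage with region $F$, and put $\lambda=e^{u-t}\in(0,1)$. Then
$$\Gamma(t)=\lambda\Gamma(u)+(1-\lambda)s^F,\qquad h_\alpha(\Gamma(t))=\lambda h_\alpha(\Gamma(u))+(1-\lambda)h_\alpha(s^F). \tag{3}$$
Inside the stage $F_\alpha h_\alpha(\Gamma)>0$. Take one of $u,t$ inside the stage and the other at an end. For a singular point $z$ and all $\alpha\in Z(z)$, this gives
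$$F_\alpha h_\alpha(s^F)<0\ \text{ if the stage ends at }z,\qquad F_\alpha h_\alpha(s^F)>0\ \text{ if it begins at }z. \tag{4}$$

### 4.2 Proofs for the thermodynamic limit

#### Euler limits

**Proof of Theorem 2.3.** Call a Lipschitz function $\gamma:[0,\tau]\to Q$ with $\gamma(0)=x$ a *solution* if $b=\gamma+\dot\gamma$ satisfies, almost everywhere,
$$b\in Q,\qquad b_\alpha=s_\alpha\ \text{ where }h_\alpha(\gamma)>0,\qquad b_\alpha=0\ \text{ where }h_\alpha(\gamma)<0. \tag{5}$$
Every path from $x$ is a solution, because a continuous function whose derivative is bounded off a countable set is Lipschitz.

*Step 1: $\Gamma$ is the only solution.* Suppose that a solution $\gamma$ agrees with $\Gamma$ up to a time $u<\tau$, and put $z=\Gamma(u)$. It suffices to show that they agree a little longer. If $z$ is non-singular, this holds because both solve the same linear equation near time $u$.

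Otherwise $Z(z)=\{\alpha,-\alpha\}$, and $z$ is transversal: by hypothesis if $u=0$, and by (4) if a stage ends at $u$. One of these cases applies, since $\Gamma$ has finitely many stages by Theorem 2.5, which is proved independently below. Replacing $\alpha$ by $-\alpha$ if necessary, we obtain a non-singular region $F$ with $z\in\overline F$, $F_\alpha=-1$ and $h_\alpha(s^F)>0$.

Just after time $u$, the fields $h_\beta(\gamma)$ with $\beta\ne\pm\alpha$ keep their signs, so $b_\beta=s^F_\beta$ for these $\beta$. Hence, almost everywhere,
$$e^{-t}\frac{d}{dt}\big(e^th_\alpha(\gamma)\big)=h_\alpha(b)=h_\alpha(s^F)+2p\,b_\alpha+2p\,(s_{-\alpha}-b_{-\alpha})>0 .$$
So $\gamma$ at once enters the region $G$ obtained from $F$ by reversing the signs at $\pm\alpha$, and there it solves $\dot\gamma=s^G-\gamma$. The same holds for $\Gamma$, so the two agree beyond $u$.

*Step 2: the chain approaches a solution.* Let $q_i(t)\in\{0,\frac12,1\}$ be the probability that site $i$, if chosen in the configuration $\sigma^N([tN])$, receives spin $+1$. Put $b^N_\alpha=N^{-1}\sum_{i\in S_\alpha(N)}q_i$. The conditional mean of one increment of $X^N$ is $(b^N-X^N)/N$. Therefore
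$$W^N(t)=X^N(t)-X^N(0)-\int_0^t(b^N-X^N)\,du,\qquad t=0,\tfrac1N,\tfrac2N,\dots,$$
is a martingale whose increments have second moment at most $N^{-2}$. By Doob's inequality, $\max_{t\le\tau}|W^N(t)|\le N^{-1/4}$ with probability at least $1-\tau N^{-1/2}$.

Suppose that the asserted convergence fails. Then for some $\epsilon>0$ and infinitely many $N$ we can select a realisation with
$$\max_{t\le\tau}|W^N(t)|\le N^{-1/4}\quad\text{and}\quad\sup_{t\le\tau}|X^N(t)-\Gamma(t)|\ge\epsilon .$$
We have $|X^N(t)-X^N(u)|\le|t-u|+1/N$. By the Arzelà–Ascoli theorem, a subsequence of these realisations converges uniformly to a Lipschitz function $\gamma:[0,\tau]\to Q$ with $\gamma(0)=x$ and $\gamma\ne\Gamma$. Since $W^N\to0$, we get $\int_Ib^N\to\int_Ib$ for every interval $I$, where $b=\gamma+\dot\gamma$.

From $0\le b_\alpha^N\le s_\alpha(N)/N$ it follows that $b\in Q$ almost everywhere. The local field at a site $i\in S_\alpha(N)$ is
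$$\Big(\alpha,\sum_\beta\big(2\rho^N_\beta-s_\beta(N)\big)\beta\Big)-p\sigma_i=N\big(h_\alpha(X^N)+o(1)\big),$$
uniformly in the configuration. So on a compact interval where $h_\alpha(\gamma)>0$, we have $b^N_\alpha=s_\alpha(N)/N$ for large $N$. On one where $h_\alpha(\gamma)<0$, we have $b^N_\alpha=0$ for large $N$. Thus $\gamma$ satisfies (5), contrary to Step 1. $\square$

#### Construction of the vector field

**Proof of Lemma 2.1.** Consider all $F\in\{-1,1\}^{\mathcal A}$, whether regions or not, with $F_\alpha=\operatorname{sgn}h_\alpha(z)$ for $\alpha\notin Z(z)$. Choose one that minimises $H(s^F)$. Reversing its sign at $\alpha\in Z(z)$ cannot lower this energy, so (2) with $\delta=-F_\alpha s_\alpha$ gives
$$F_\alpha h_\alpha(s^F)\ge p\,s_\alpha>0 .$$
Consequently $e^{-t}h_\alpha(z)+(1-e^{-t})h_\alpha(s^F)$ has sign $F_\alpha$ for every $\alpha\in\mathcal A$ and all small $t>0$. Hence $F$ is a region, and it contains $s^F+e^{-t}(z-s^F)$ for these $t$. $\square$

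#### Properties of paths

**Proof of Theorem 2.5.** Call two stages *adjacent* if one ends at the time when the other begins. Let their regions be $F$ and then $G$, and let $z$ be the position at that time. By continuity $F$ and $G$ agree outside $Z(z)$, and by (4) they are different. So (1) and (4) give
$$H(s^G)-H(s^F)\le2\sum_{\alpha:\,F_\alpha\ne G_\alpha}s_\alpha F_\alpha h_\alpha(s^F)<0. \tag{6}$$
A chain of adjacent stages is therefore no longer than the number of regions.

It remains to see that singular times cannot accumulate. They form a closed countable set. If the set of its accumulation points were non-empty, it would have an isolated point, since non-empty perfect sets are uncountable. On one side of that point there would be arbitrarily long chains of adjacent stages, which is impossible. Thus all the stages form a single finite chain, and (6) applies along it.

To construct a path from a given point, follow (3) in non-singular regions and use Lemma 2.1 at each singular point. By (6) only finitely many stages occur, so the path is defined for all time. $\square$

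#### Fixed points and convergence

**Proof of Theorem 2.6.** i) At a singular point $z$, Lemma 2.1 provides a value $s^F-z$ of $V$. It is non-zero because $h_\alpha(s^F)\ne0=h_\alpha(z)$ for $\alpha\in Z(z)$. Hence the fixed points are exactly the points $s^F\in F$ with $F$ non-singular.

If $y\in F$, each product $h_\alpha(y)(s^F_\alpha-y_\alpha)$ is non-negative, so $H(s^F)\le H(y)$ by (1). As $F$ is open in $Q$, a fixed point is a local minimum.

Conversely, let $x$ be a local minimum. By (2), $x_\alpha<s_\alpha$ forces $h_\alpha(x)<0$, and $x_\alpha>0$ forces $h_\alpha(x)>0$. So $x$ is non-singular and is the quasi-attractor of its own region.

ii) Put $d_F=\operatorname{dist}(s^F,F)\le1$. Consider a stage other than the last, with region $F$. By (4) we have $d_F>0$. By (3), after time $t$ in this stage the path is within $e^{-t}$ of $s^F$, so the stage lasts at most $\log(1/d_F)$. No region is repeated, and so the last stage begins no later than
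$$T_0=\sum_{F:\,d_F>0}\log(1/d_F),$$
where the sum is over non-singular regions.

If the last stage has region $G$, then (3) gives $|\Gamma(t)-s^G|\le e^{T_0-t}$ for $t\ge T_0$. For smaller $t$ this bound is trivial. Finally $s^G=\lim_{t\to\infty}\Gamma(t)\in\overline G$, so $s^G\in\mathcal P\cup\mathcal T$. $\square$

### 4.3 Proofs of the complementary statements

**Proof of Theorem 2.7.** i) We have $m^N=m(X^N)+o(1)$ uniformly. By compactness it suffices to treat subsequences along which $X^N(0)$ converges to some $x'\in Q$. Then $m(x')=m(x)$, where $x=\Gamma(0)$.

The curve $\Gamma(t)+e^{-t}(x'-x)$ has the same overlap as $\Gamma$. In each stage it moves towards the same vertex as $\Gamma$, so it stays in $Q$. It is therefore a path from $x'$ satisfying the hypotheses of Theorem 2.3, and that theorem gives the claim.

ii) Lemma 2.1 again excludes singular fixed points. If $x$ lies in a non-singular region $F$ and $m(x)=m(s^F)$, then $s^F\in F$. So the set of fixed points is $m(\mathcal P)$.

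For $x\in F$, the function $y\mapsto(m(x),m(y))=\sum_\alpha h_\alpha(x)(2y_\alpha-s_\alpha)$ is maximal on $Q$ only at $s^F$. Hence $m(s^F)$ is a vertex of $M$.

A fixed point $m(s^F)$ minimises the energy on $m(F)$, which is open in $M$. Conversely, any preimage of a local minimum on $M$ is a local minimum on $Q$, and so belongs to $\mathcal P$.

iii) Apply $m$ to Theorem 2.6 ii). $\square$

**Proof of Lemma 2.4.** Let $Z(x)=\{\alpha,-\alpha\}$. Move $x$ slightly towards $s/2$, and then perturb its $\alpha$-coordinate in either direction. This shows that $x$ lies in the closures of two different non-singular regions.

Let $F$ be either of them. Since $x$ is not transversal, $F_\alpha h_\alpha(s^F)\ge0$. By (3), for small $\tau$ the paths from all points of $F$ near $x$ remain in $F$ during $[0,\tau]$. Apply Theorem 2.3 at points $x_k\in F$ with $x_k\to x$, and take a diagonal sequence. This gives initial configurations with $X^N(0)\to x$ and
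$$X^N(\tau)\to e^{-\tau}x+(1-e^{-\tau})s^F\quad\text{in probability.}$$
The two choices of $F$ give different limits. $\square$

**Proof of Lemma 2.2.** The singular points lie in finitely many hyperplanes. Suppose that a path from a non-singular point $x$ has stages in $F_1,\dots,F_k$ ending at $z_1,\dots,z_k$, where $z_k$ lies in a region of co-dimension at least two. Then $z_k$ belongs to an affine subspace $L_k=\{h_\alpha=h_\beta=0\}$ of co-dimension two. Choose $\alpha_j\in Z(z_j)$, and define backwards
$$E_j=\operatorname{aff}\big(L_j\cup\{s^{F_j}\}\big)\quad(j\ge1),\qquad L_{j-1}=E_j\cap\{h_{\alpha_{j-1}}=0\}\quad(j\ge2).$$

If $z_j\in L_j$, then by (3) the whole $j$-th piece of the path lies in $E_j$, so $z_{j-1}\in L_{j-1}$. The function $h_{\alpha_{j-1}}$ does not vanish inside that piece, so
$$\dim L_{j-1}\le\dim E_j-1\le\dim L_j .$$
Hence $x\in E_1$, and $E_1$ is a proper affine subspace. Since $k$ is bounded by Theorem 2.5, only finitely many subspaces $E_1$ can arise. $\square$
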